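# Proper Multiple Imputation for Cox Regression with More Covariates than Subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Li (2026) give a normal limit for debiased Cox lasso estimates pooled over multiple imputations. Their theorem requires fewer covariates than subjects and assumes that the imputations are proper and congenial. They leave the case $p\gg n$ open. We construct imputations that are provably proper in that case. A substantive-model-compatible imputation law is tilted slightly so that it satisfies a set of randomized calibration constraints. The completed datasets are then analysed by the usual debiased lasso and Rubin's rules. For a sparse covariate model and a general missing-at-random pattern, the pooled estimator is asymptotically normal with variance $V_{\rm ML}+V_{\rm mis}/M$, where $V_{\rm ML}$ is the observed-data information bound and $M$ is the number of imputations. When $p$ is polynomial in $n$ and the inverse information matrices have bounded row $\ell_1$ norms, the result allows $o(\sqrt n/\log^{3/2}n)$ nonzero parameters, and one set of imputations serves $k=o(n/\log^3n)$ prespecified contrasts. The restriction on $k$ is sharp up to logarithms. If $k/n\to\infty$, then under every imputation rule that keeps the lasso and Breslow estimators consistent, Rubin's intervals have worst-case coverage tending to zero.

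## 1 Introduction

In the lung cancer cohort studied by Zhang and Li (2026), fewer than a thousand patients were genotyped, and about sixty predictors entered a Cox model. Roughly one cell in a hundred was missing, yet more than half of the patients had an incomplete record. In such a study one may wish to adjust for many more markers than there are patients while reporting intervals for a smaller panel. It is then important to know whether imputed datasets still support valid inference, and for how many coefficients.

With complete covariates, inference after penalization is well developed. Fang et al. (2017) treat Cox models with $p\gg n$ using a sparse projection of the score. Xia et al. (2023) avoid sparsity of the inverse information, but need $p=o(\sqrt n)$. Fan et al. (2026) develop orthogonal scores for treatment effects in high-dimensional Cox models.

For incomplete covariates, multiple imputation (Rubin, 1987) is the usual tool. Its justification rests on properness and congeniality (Meng, 1994; Wang and Robins, 1998), and Phillips et al. (2026) examine when its pooling approximation is adequate. Bartlett et al. (2015) introduced substantive-model-compatible (SMC) imputation. Likelihood methods for Cox regression with missing covariates were developed by Chen and Little (1999) and, with penalties, by Garcia et al. (2010). Confidence intervals with $p\gg n$ and missing covariates are available for linear regression (Wang et al., 2019; Xue et al., 2021).

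The closest work is Theorem 4 of Zhang and Li (2026), which concerns SMC imputation followed by the debiased lasso when $p=O(n^{\kappa_0})$ with $\kappa_0<1$. It takes as hypotheses that the imputations are proper and congenial, that an imputation–optimization map contracts, and that the fixed point of this map is near the truth. It also requires a number of sampler sweeps exponential in the number of missing cells. Properness is the central difficulty, because a regularized imputation model is biased and the imputed values inherit that bias.

We keep their analysis and pooling steps and change the imputation step. Starting from a penalized likelihood fit, we move to the nearest imputation law that removes the bias and has the right between-imputation variability. The construction draws on calibrated imputation (Beaumont, 2005), approximate balancing (Zubizarreta, 2015), targeted updating (van der Laan and Rubin, 2006) and the Bayesian bootstrap (Rubin, 1981).

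This gives three advances. First, the pooled limit holds for $p\gg n$, and properness is proved. No contraction or mixing hypothesis is needed, and the inverse information need not be sparse. Second, we obtain the joint limit for fixed $M$. It shows that the normal reference proposed by Zhang and Li undercovers, and it yields a valid interval. Third, we show that the barrier at $n$ concerns the number of contrasts served by the imputations. It can be reached up to logarithms, and no consistent imputation rule can go substantially past it. Our modelling assumptions are not nested with those of Zhang and Li; Section 4 lists the differences.

Section 2 fixes notation and reviews the debiased lasso. Section 3 describes the imputations, Section 4 states the results, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Preamble

### 2.1 Setup and Notation

We observe $n$ independent copies of $O=(Y,\Delta,R,X^{\rm obs})$. Here $Y=\min(T,T^c)\le\tau$, $\Delta=1(T\le T^c)$, and $R$ is the missingness pattern of $X\in\mathbb R^p$. Given $X$, the cumulative hazard of $T$ is $r\Lambda_0$, where $r=\exp(X^\top\beta^0)$. The law of the data may change with $n$.

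Write $X=(Z,W)$, where $W$ is always observed and any subset of the coordinates of $Z$ may be missing. The law of $W$ is unspecified. Given $W=w$, the density of $Z$ with respect to a product probability measure $\mu$ belongs to the family

$$f_\alpha(z\mid w)\propto\exp\{\alpha^\top U(z,w)\}.\tag{1}$$

With linear and quadratic entries in $U$, its full conditionals include logistic, multinomial and truncated Gaussian regressions. Let $\theta=(\beta,\alpha)\in\mathbb R^d$, with true value $\theta^0$.

Let $P_n$ denote the sample average, $N(t)=P(Y\le t,\Delta=1)$, and $N_n$ the empirical version of $N$. Define

$$\rho^0(t)=1/E\{1(Y\ge t)r\},\qquad \eta_0(t)=\rho^0(t)E\{1(Y\ge t)rX\},$$

so that $d\Lambda_0=\rho^0dN$. The complete-data efficient score and information are

$$\sigma=\Delta\{X-\eta_0(Y)\}-r\int_0^Y(X-\eta_0)\,d\Lambda_0,\qquad\Sigma=E\sigma\sigma^\top,\qquad\Theta=\Sigma^{-1}.$$

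For a direction $v=(a,h)$, with $a=(a_\beta,a_\alpha)\in\mathbb R^d$ and $h\in L^2(N)$, the complete-data score is

$$\zeta(v)=\Delta\{X^\top a_\beta+h(Y)\}-r\int_0^Y(X^\top a_\beta+h)\,d\Lambda_0+a_\alpha^\top\{U-E(U\mid W)\}.$$

Put $\mathcal I(v,v')=E[E\{\zeta(v)\mid O\}E\{\zeta(v')\mid O\}]$. Let $h_l$ minimize $\mathcal I((e_l,h),(e_l,h))$ over $h$, and set

$$v_l=(e_l,h_l),\qquad\sigma^{\rm obs}_l=E\{\zeta(v_l)\mid O\},\qquad I=E\sigma^{\rm obs}\sigma^{{\rm obs}\top}.$$

Let $\Omega$ consist of the first $p$ rows of $I^{-1}$, and let $V_{\rm ML}$ be the leading $p\times p$ block of $I^{-1}$. Under the assumptions below, the laws of $W$, $T^c$ and $R$ factor out of the likelihood, so $V_{\rm ML}$ is the information bound for $\beta$. Write $V_{\rm com}=\Theta$ and $V_{\rm mis}=V_{\rm ML}-V_{\rm com}$.

The contrasts of interest are specified by a nonrandom $p\times k$ matrix $\Gamma$ whose columns have $\ell_1$ norm at most one. We use

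$$\nu=\log(nd),\qquad\lambda=\sqrt{\nu/n},\qquad\varepsilon=\sqrt s\,\lambda,$$

where $s$ is an upper bound on the sparsity. Let $\|a\|_{(s)}=\|a\|_1+\sqrt s\|a\|_2$, and let $\|\cdot\|_*$ be its dual norm. Thus $\|\xi\|_*\le\min(\|\xi\|_\infty,\|\xi\|_2/\sqrt s)$. For a matrix, $\|\cdot\|_*$ is the maximum over rows.

### 2.2 Review of debiased lasso inference and pooling

Let $Q=(Q_1,\dots,Q_n)$, where $Q_i$ is a law on the completions $x$ of $X_i^{\rm obs}$. Write $Qf=n^{-1}\sum_i\int f_i(x)Q_i(dx)$. With $\bar x=(1,x^\top)^\top$, define

$$G_t(\beta;Q)=Q\{1(Y\ge t)e^{x^\top\beta}\bar x\bar x^\top\}=\begin{pmatrix}S_0&S_1^\top\\S_1&S_2\end{pmatrix},\qquad\ell(\beta;Q)=-Q(\Delta x^\top\beta)+\int\log S_0\,dN_n.$$

A completed dataset is a family $\tilde Q$ of point masses, and $\ell(\cdot;\tilde Q)$ is its negative log partial likelihood up to a constant. The analyst computes the lasso estimate $\tilde\beta$, which minimizes $\ell(\beta;\tilde Q)+\lambda_n\|\beta\|_1$, and the Breslow estimate $\tilde\Lambda$. The $j$th row of $\hat\Theta$ minimizes

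$$\tfrac12u^\top Hu-u_j+\gamma\|u\|_1\tag{2}$$

with $H=\ddot\ell(\tilde\beta;\tilde Q)$. By duality, this row solves the quadratic program $\min\{u^\top Hu:\|Hu-e_j\|_\infty\le\gamma\}$ of Javanmard and Montanari (2014) and Xia et al. (2023). The debiased estimate is $\hat\beta_{\rm db}=\tilde\beta-\hat\Theta\dot\ell(\tilde\beta;\tilde Q)$.

Given $M$ completed datasets, $\bar\beta_M$ and $\hat V_B$ are the sample mean and sample covariance of the $\hat\beta_{\rm db}^{(m)}$. Further, $\hat V_W$ is the average of the $\hat\Theta^{(m)}/n$, and $\hat V_{\rm total}=\hat V_W+(1+1/M)\hat V_B$.

## 3 Proposed Calibrated Substantive-Model-Compatible Imputation

### 3.1 Pilot fit

Parametrize the baseline as $\Lambda_g(t)=\int_0^te^g\,dN_n$, with one value of $g$ for each failure. The observed-data log-likelihood is

$$\mathcal L(\theta,g)=P_n\log\int\exp\big[\Delta\{g(Y)+x^\top\beta\}-e^{x^\top\beta}\Lambda_g(Y)\big]f_\alpha(z\mid W)\,\mu(dz^{\rm mis}).\tag{3}$$

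Let $(\hat\theta,\hat g)$ maximize $\mathcal L-\sum_l{\rm pen}(\theta_l)$ subject to $\|\theta\|_\infty\le n$ and $\sup_{x\in\mathcal X}|x^\top\beta|\le B$, with $\mathcal X$ and $B$ as in Assumption 1. The penalty is any lower semicontinuous function such that

$$A_1\lambda\min(|t|,\lambda)\le{\rm pen}(t)\le A_1'\lambda^21(t\ne0).$$

SCAD (Fan and Li, 2002) is one example. Put $\hat\Lambda=\Lambda_{\hat g}$. The SMC imputation law $\hat Q_i$ has density proportional to the $i$th integrand of (3) at the fitted values.

### 3.2 Estimated influence functions

Let $\hat\eta=S_1/S_0$, evaluated at $(\hat\beta,\hat Q)$, and define

$$\hat\sigma_i(x)=\Delta_i\{x-\hat\eta(Y_i)\}-e^{x^\top\hat\beta}\int_0^{Y_i}(x-\hat\eta)\,d\hat\Lambda.$$

Let $\hat h_l$ minimize $-\mathcal L''[(e_l,h),(e_l,h)]$ over $h$, with derivatives taken at $(\hat\theta,\hat g)$. Put $\hat I_{ll'}=-\mathcal L''[(e_l,\hat h_l),(e_{l'},\hat h_{l'})]$. Let $\hat\sigma^{\rm obs}_{il}$ be the derivative of the $i$th summand of (3) in the direction $(e_l,\hat h_l)$.

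For $j\le p$, minimize (2) over $\|u\|_1\le2L$, where $L$ is the bound in Assumption 5. Taking $H=\ddot\ell(\hat\beta;\hat Q)$ gives the rows of a matrix $\bar\Theta$, and taking $H=\hat I$ gives the rows of $\hat\Omega$. Set

$$\hat\phi_i(x)=\Gamma^\top\bar\Theta\hat\sigma_i(x),\qquad\hat\psi_i=\Gamma^\top\hat\Omega\hat\sigma_i^{\rm obs},\qquad\hat D_i=\hat\psi_i-\int\hat\phi_i\,d\hat Q_i,\qquad\hat b=\hat\beta+\hat\Omega P_n\hat\sigma^{\rm obs}.$$

### 3.3 Calibration and imputation

**Algorithm 1.** Independently for $m=1,\dots,M$:

1. Draw $\omega_1,\dots,\omega_n$ independently and uniformly from $\{0,2\}$.
2. Let $Q^{(m)}$ minimize $n^{-1}\sum_i{\rm KL}(Q_i\|\hat Q_i)$ subject to $dQ_i/d\hat Q_i\le2$ and
$$\|(Q-\hat Q)\hat\phi-P_n(\omega\hat D)\|_\infty\le A_2\lambda\delta,\tag{4}$$
$$\sup_t\|G_t(\hat\beta;Q)-G_t(\hat\beta;\hat Q)\|_*\le A_2\lambda,\qquad\|(Q-\hat Q)(\Delta x)\|_*\le A_2\lambda.\tag{5}$$
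If the constraints are infeasible, take $Q^{(m)}=\hat Q$.
3. Draw the completions independently across subjects from $Q_i^{(m)}$.

Step 2 is a convex program. In (4), the mean of the weights corrects the bias of the pilot, and their variation supplies the parameter uncertainty. Constraint (5) protects the moments on which the analyst's lasso depends. Step 3 needs only rejection sampling: draw from $\hat Q_i$ as in Bartlett et al. (2015), and accept with probability $\frac12dQ_i^{(m)}/d\hat Q_i$. The analyst uses only the completed datasets.

### 3.4 Tuning of the hyper-parameters

We take

$$\lambda_n=A_3\lambda,\qquad\gamma=L\sqrt{\lambda/s},\qquad\delta=\nu^{-1/2}\Big(\frac{L^2s\nu^{3/2}}{\sqrt n}+\frac{L^2k\nu^3}{n}\Big)^{1/4}.$$

The constants $A_1\le A_1'$, $A_2$ and $A_3$ are sufficiently large and are chosen in that order.

## 4 Theoretical Results

The constants $K$, $B$ and $\pi_0>0$ below do not depend on $n$.

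**Assumption 1.** Model (1) holds, and $X$ lies in a known set $\mathcal X={\rm supp}(\mu)\times\mathcal W$. On $\mathcal X$ we have $\|x\|_\infty\le K$, $\|U(x)\|_\infty\le K$ and $|x^\top\beta^0|\le B$. Also $\|\theta^0\|_\infty\le n$.

**Assumption 2.** $\Lambda_0$ is continuous, $\Lambda_0(\tau)\le K$, and $P(Y=\tau)\ge\pi_0$. Given $W$, the censoring time is independent of $(T,Z)$.

**Assumption 3.** The eigenvalues of $\Sigma$ and $E\,{\rm Cov}(U\mid W)$ lie in $[1/K,K]$. Those of $EXX^\top$ are at most $K$.

**Assumption 4.** The covariates are missing at random, and $P(\text{no entry is missing}\mid Y,\Delta,X)\ge\pi_0$.

**Assumption 5.** The rows of $\Theta$ and $\Omega$ have $\ell_1$ norm at most $L$, where $L\ge1$. Moreover, $s\ge\max(\|\theta^0\|_0,L\sqrt\nu)$ and

$$L^2s\nu^{3/2}=o(\sqrt n),\qquad L^2k\nu^3=o(n).$$

The dimension enters these rate conditions only through $\nu$. If $L$ and $\|\theta^0\|_0$ are bounded, one may take $\log d=o(n^{1/4})$. The missingness may be non-monotone and may depend on the outcome, and its mechanism is never modelled.

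In several respects we assume more than Zhang and Li. Our $s$ counts the nonzero parameters of the whole joint model (1), whereas they bound the sparsity of each conditional model. We need a pointwise lower bound on the probability of a complete record, conditional independence of censoring given $W$, and bounds on $EXX^\top$ and on the rows of $\Omega$. Our sparsity condition is also somewhat stronger than their stated one, in the logarithmic factor and in its dependence on $L$. In exchange, we do not assume rates for the imputation model, contraction, mixing, properness or congeniality.

**Theorem 1 (Pilot rates and efficient one-step estimator).** Under Assumptions 1–5,

$$\|\hat\theta-\theta^0\|_{(s)}=O_p(s\lambda),\qquad\|\hat\Lambda-\Lambda_0\|_\infty=O_p(\varepsilon),\qquad\|\hat b-\beta^0-\Omega P_n\sigma^{\rm obs}\|_\infty=o_p(n^{-1/2}).$$

Thus $\hat b$ attains the information bound. The next result shows that a small change in the imputation law is enough to transfer this property to the completed data.

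**Theorem 2 (Feasibility of the calibration).** Under Assumptions 1–5, the program in Algorithm 1 is feasible with probability tending to one, and its optimal value is $O_p(\varepsilon^2+k/n)$.

The main theorem describes what the analyst obtains.

**Theorem 3 (Properness and asymptotic normality).** Let Assumptions 1–5 hold, and fix $M\ge2$. Let $c=\Gamma y$ be nonrandom, with $\|c\|_2=1$ and $\|y\|_1$ bounded. Write $v_\bullet=c^\top V_\bullet c$ for $\bullet\in\{{\rm com},{\rm mis},{\rm ML}\}$.

(i) For each $m$, $\|\tilde\beta^{(m)}-\beta^0\|_1=O_p(s\lambda)$ and $\|\tilde\Lambda^{(m)}-\Lambda_0\|_\infty=O_p(\varepsilon)$. Also $nc^\top\hat V_Wc-v_{\rm com}\to_p0$.

(ii) Consider any subsequence on which $v_{\rm com}$ and $v_{\rm mis}$ converge, and use the same symbols for the limits. With $\xi_0,\dots,\xi_M$ independent standard normal variables,

$$\sqrt n\Big(c^\top(\hat b-\beta^0),\ \{c^\top(\hat\beta^{(m)}_{\rm db}-\hat b)\}_{m\le M}\Big)\to_d\Big(\sqrt{v_{\rm ML}}\,\xi_0,\ \{\sqrt{v_{\rm mis}}\,\xi_m\}_{m\le M}\Big).$$

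In particular, $nc^\top\hat V_Bc\to_dv_{\rm mis}\chi^2_{M-1}/(M-1)$, asymptotically independently of $c^\top\bar\beta_M$.

(iii) Along the full sequence,

$$\frac{\sqrt n\,c^\top(\bar\beta_M-\beta^0)}{\{v_{\rm com}+(1+1/M)v_{\rm mis}\}^{1/2}}\to_dN(0,1).$$

If $z$ and $t$ are the upper $\alpha_0/2$ quantiles of $N(0,1)$ and $t_{M-1}$, then the interval

$$c^\top\bar\beta_M\pm\{z^2c^\top\hat V_Wc+t^2(1+1/M)c^\top\hat V_Bc\}^{1/2}$$

has asymptotic coverage at least $1-\alpha_0$.

Suppose that $p=O(n^{\kappa_0})$ with $\kappa_0<1$, $\nu=O(\log n)$, and $L$ is bounded. Then $\Gamma$ may be the identity, and one set of imputations serves every contrast considered by Zhang and Li. When $p\gg n$, the imputations serve any prespecified family of nearly $n$ such contrasts.

The chi-square limit in (ii) is the classical one for proper imputation (Rubin, 1987). It shows that $\hat V_{\rm total}$ is not consistent for fixed $M$ unless $v_{\rm mis}\to0$. The two assertions on Studentization in Theorem 4 of Zhang and Li therefore need this correction. The interval in (iii) uses the device of Banerjee (1961).

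It remains to ask whether some other method could serve many more than $n$ coefficients. An *imputation rule* is any randomized function of the observed data that returns $M$ completed datasets with covariates in $\mathcal X$. Call it *consistent* if $\|\tilde\beta^{(m)}-\beta^0\|_1+\|\tilde\Lambda^{(m)}-\Lambda_0\|_\infty\to_p0$ for every $m$. Algorithm 1 is consistent by Theorem 3(i).

**Theorem 4 (No imputation serves many more than $n$ coefficients).** Fix $M\ge2$ and $z>0$. There are laws $P_{j,h}$, indexed by $j<p$ and $h\ge0$, with the following properties. They have one binary incomplete covariate and at most two nonzero parameters, and $\beta_j^0=h/\sqrt n$. For large $n$ they satisfy Assumptions 1–4 with bounded $L$. The law $P_0=P_{j,0}$ does not depend on $j$.

Suppose that $k<p$, $k/n\to\infty$, $\gamma\to0$ and $\lambda/\gamma\to0$. Then every imputation rule that is consistent under $P_0$ satisfies

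$$\lim_{h\to\infty}\limsup_{n\to\infty}\frac1k\sum_{j=1}^kP_{j,h}\Big(|\bar\beta_{M,j}-\beta^0_j|\le z\sqrt{\hat V_{{\rm total},jj}}\Big)=0.$$

The failure comes from bias, so no fixed inflation of the critical value repairs it. For $p$ polynomial in $n$, Theorem 3 gives valid intervals in the same models whenever $k=o(n/\log^3n)$. The threshold for $k$ is therefore $n$, up to a factor of $\log^3n$.

## 5 Discussion

Multiple imputation can support valid debiased Cox inference when covariates greatly outnumber subjects, provided that the imputer knows which contrasts will be examined. That list can be almost as long as the sample size. By Theorem 4, it cannot in general be much longer.

Several limitations remain. The covariate model must be correct and sparse in total, which restricts the number of strongly dependent incomplete covariates. The pilot is a global maximizer of a nonconcave criterion, and we make no claim about the cost of computing it or of sampling from (1). The tuning uses upper bounds $s$ and $L$, and we have not studied finite-sample performance. Closing the logarithmic gap in $k$ is also open.

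## 6 Appendix: Proofs

The notations $\lesssim$ and $O(\cdot)$ denote bounds up to a constant that hold with probability tending to one, simultaneously over all free indices. For vectors, $O(\cdot)$ refers to the maximum norm. Constants may depend on $K,B,\pi_0$ and on tuning constants already chosen.

Put $\kappa=L\lambda\sqrt k$. Assumption 5 gives $s\lambda\to0$, $L^2\lambda=o(\gamma)$, and

$$L^2\lambda/\gamma+\gamma s+\sqrt{\gamma L}+L\lambda^{1/3}+L\varepsilon+\sqrt\kappa\lesssim\delta=o(\nu^{-1/2}).\tag{S.1}$$

In particular, $\lambda\delta=o(n^{-1/2})$.

Let $Q_i^0$ be the true law of $X_i$ given $O_i$. By Assumptions 2 and 4, it is proportional to the integrand of (3) at $(\theta^0,\Lambda_0)$. Define

$$\phi=\Gamma^\top\Theta\sigma,\qquad\psi=\Gamma^\top\Omega\sigma^{\rm obs},\qquad D=\psi-E(\phi\mid O),\qquad\phi^c=\phi-E(\phi\mid O),\qquad V=E\phi^c\phi^{c\top}.$$

Write $\|\cdot\|_N$ and $\|\cdot\|_n$ for the norms of $L^2(N)$ and $L^2(N_n)$. A function on $[0,\tau]$ is *tame* if its supremum norm and total variation are $O(1)$. Both $\rho^0$ and the coordinates of $\eta_0$ are tame.

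### 6.1 Preliminary lemmas

**Lemma 1.** (a) Over any deterministic family of $e^{O(\nu)}$ functions,

$$|(P_n-P)f|\lesssim\lambda\|f\|_2+\lambda^2\|f\|_\infty,\qquad\sup_t|(P_n-P)1(Y\ge t)f|\lesssim\lambda\|f\|_\infty.$$

(b) Uniformly over tame $F$, possibly random, $\sup_t|\int_0^tF\,d(N_n-N)|\lesssim\lambda$. If also $\|F\|_\infty\lesssim\lambda$, then $|\int F\,d(N_n-N)|\lesssim\lambda^{4/3}$.

*Proof.* Part (a) is Bernstein's inequality with a union bound. For uniformity in $t$, enclose $1(Y\ge t)$ between two of $O(n)$ fixed indicators whose expectations differ by at most $1/n$.

The first claim of (b) follows by integration by parts. For the second, divide $[0,\tau]$ into $m=\lceil\lambda^{-4/3}\rceil$ intervals of equal $N$-mass. Each has $N_n$-mass $O(1/m)$ by Bernstein's inequality. The sum of the absolute $(N_n-N)$-masses has expectation at most $\sqrt{m/n}$, so it is $O(\lambda\sqrt m)$. Replacing $F$ by a constant on each interval gives the bound $O(1/m+\lambda^2\sqrt m)$. ∎

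**Lemma 2.** (a) We have $\pi_0E\zeta(v)^2\le\mathcal I(v,v)\le E\zeta(v)^2\asymp\|a\|_2^2+\|h\|_N^2$. Hence the eigenvalues of $I$ are bounded above and away from zero.

(b) Each $h_l$ has a tame version such that, for all $t$,

$$E\big[1(Y\ge t)\big\{E[r(X^\top e_{l,\beta}+h_l(t))\mid O]+{\rm Cov}(r,\zeta(v_l)\mid O)\big\}\big]=0.\tag{S.2}$$

Moreover, $h_a=\sum_la_lh_l$ satisfies $\|h_a\|_N\lesssim\|a\|_2$.

(c) $\Gamma^\top V_{\rm mis}\Gamma={\rm Var}(D)+V$ and ${\rm Var}(D)\preceq V/\pi_0$.

*Proof.* (a) Restricting to complete records gives the first inequality. The martingale isometry gives

$$E\zeta(v)^2=E\Delta\{X^\top a_\beta+h(Y)\}^2+a_\alpha^\top E\,{\rm Cov}(U\mid W)a_\alpha.$$

Since $\eta_0(Y)=E(X\mid Y,\Delta=1)$, the first term is at least $a_\beta^\top\Sigma a_\beta$. The bound on $EXX^\top$ and the triangle inequality give the rest.

(b) We have $\mathcal I(v,v')=E\zeta(v)\zeta(v')-E\,{\rm Cov}(\zeta(v),\zeta(v')\mid O)$. Hence $\mathcal I(v_l,(0,h))$ is the integral of the left side of (S.2) against $h\,d\Lambda_0$, and this integral vanishes for all $h$. Minimality and (a) give $\|h_a\|_N\lesssim\|a\|_2$. The covariance in (S.2) is therefore bounded, because $\Delta h_l(Y)$ is a function of $O$. Solving (S.2) for $h_l(t)$ exhibits a tame version.

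(c) Let $c=\Gamma y$, $u=((\Theta c,0),-\eta_0^\top\Theta c)$ and $w=(\Omega^\top c,h_{\Omega^\top c})$. Then $y^\top\phi=\zeta(u)$ and $y^\top\psi=E\{\zeta(w)\mid O\}$. For every direction $v$,

$$E\zeta(u)\zeta(v)=c^\top a_\beta=\mathcal I(w,v).$$

Take $v=w-u$, so that ${\rm Var}(y^\top D)=\mathcal I(v,v)$. Expanding gives

$$\mathcal I(v,v)=c^\top V_{\rm ML}c-2c^\top\Theta c+(c^\top\Theta c-y^\top Vy).$$

Also $\mathcal I(v,v)=E\,{\rm Cov}(\zeta(u),\zeta(v)\mid O)\le\{y^\top Vy\;\mathcal I(v,v)/\pi_0\}^{1/2}$. ∎

The next lemma compares (2) with its population version, an idea also used by Bradic et al. (2019). It avoids any sparsity condition on the inverse information.

**Lemma 3.** Let $H$ be $\Sigma$ or $I$, let $j\le p$, and put $u=H^{-1}e_j$. Let $u^\gamma$ minimize (2). Let $\hat H$ be symmetric with $\|\hat H-H\|_*\lesssim\lambda$, and let $\hat u$ minimize (2), with $\hat H$ in place of $H$, over the $\ell_1$ ball of radius $2L$.

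(a) We have $\|u^\gamma\|_1\le L$, $(u^\gamma-u)^\top H(u^\gamma-u)\le\gamma L$, and $\|\hat u-u^\gamma\|_{(s)}\lesssim L^2\lambda/\gamma$. If $\hat H\succeq0$, the ball constraint may be dropped.

(b) Suppose that $\hat\xi=\xi-Ha+O(\varepsilon^2+\lambda^{4/3})$, $\|\hat\xi\|_*\lesssim\lambda$ and $\|a\|_1\lesssim s\lambda$. Then $a_j+\hat u^\top\hat\xi=u^{\gamma\top}\xi+O(\lambda\delta)$.

*Proof.* Optimality gives $H(u-u^\gamma)=\gamma z$, where $z$ is a subgradient of $\|\cdot\|_1$ at $u^\gamma$. Hence

$$0\le(u-u^\gamma)^\top H(u-u^\gamma)\le\gamma(\|u\|_1-\|u^\gamma\|_1).$$

This proves the first two claims and gives $\|z\|_2^2\lesssim L/\gamma$. Thus $A=\{l:|z_l|>1/2\}$ satisfies $|A|+s\lesssim L/\gamma$, and $u^\gamma$ vanishes off $A$.

Put $x=\hat u-u^\gamma$. Comparing the two objectives at $\hat u$ and $u^\gamma$ gives

$$\tfrac12x^\top Hx+\tfrac\gamma2\|x_{A^c}\|_1\le\tfrac12|(\hat u+u^\gamma)^\top(\hat H-H)x|\lesssim L\lambda\|x\|_{(s)}.$$

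Therefore

$$\|x\|_{(s)}\lesssim\|x_{A^c}\|_1+\sqrt{L/\gamma}\,\|x\|_2\lesssim(L\lambda/\gamma)\|x\|_{(s)}+(L^2\lambda\|x\|_{(s)}/\gamma)^{1/2}.$$

This gives the stated rate. Every constrained minimizer is consequently interior. In the convex case, the constrained and unconstrained minimizers then coincide.

For (b), replacing $\hat u$ by $u^\gamma$ costs $O(L^2\lambda^2/\gamma)$. The remaining error is $(e_j-Hu^\gamma)^\top a+O(L\varepsilon^2+L\lambda^{4/3})$, and $\|e_j-Hu^\gamma\|_\infty\le\gamma$. Now apply (S.1). ∎

### 6.2 Proof of Theorem 1

**Step 1: consistency.** The likelihood is coercive in $g$, so a maximizer exists. Stationarity in $g$ gives

$$e^{\hat g}=\hat\rho:=1/S_0(\cdot\,;\hat\beta,\hat Q)\tag{S.3}$$

at the failure times. Thus $\hat\rho$ and $\rho^0$ belong to the class of nondecreasing functions with values in $[e^{-B},2e^B/\pi_0]$, and $\hat\Lambda(\tau)\lesssim1$. As in Murphy (1994), we compare the fit with $\vartheta^0=(\theta^0,\log\rho^0)$, whose baseline is $\Lambda^\circ=\int\rho^0dN_n$.

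Put $J(\theta)=\lambda\sum_l\min(|\theta_l|,\lambda)$. Replacing $\hat\beta$ by zero changes $\mathcal L$ by $O(1)$, so $J(\hat\beta)\lesssim1$.

Uniformly bounded monotone functions have $L^1$ bracketing entropy $O(1/\eta)$ at radius $\eta$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). There is therefore a deterministic set of $e^{O(\sqrt n)}$ functions, with values in the same range, containing some $\rho\ge\hat\rho$ with $\int(\rho-\hat\rho)dN\le n^{-1/2}$.

Consider the observed-data law with parameter $\theta$ and baseline $\int\rho\,dN$, all other components being unchanged. Let $l_{\theta,\rho}$ be its log-likelihood ratio to the truth. Let $\mathsf H(\theta,\rho)$ be the $L^2$ distance between the two root densities. The summands of (3) are Lipschitz in $\Lambda_g(Y)$, and $\|N_n-N\|_\infty=O_p(n^{-1/2})$. Hence

$$\mathcal L(\hat\theta,\hat g)-\mathcal L(\vartheta^0)\le P_nl_{\hat\theta,\rho}+O_p(n^{-1/2}).\tag{S.4}$$

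We bound the right side by the randomized covering argument of Barron et al. (2008). Markov's inequality for $\exp(nP_nl/2)$ gives $P(P_nl>-\mathsf H^2+2x/n)\le e^{-x}$. Take $x=4\nu\|\theta'\|_0+C\sqrt n$, and sum over the brackets $\rho$ and over $\theta'\in(\lambda\mathbb Z\cap[-2n,2n])^d$. Simultaneously for all of these,

$$P_nl_{\theta',\rho}\le-\mathsf H^2(\theta',\rho)+8\lambda^2\|\theta'\|_0+O(n^{-1/2}).\tag{S.5}$$

Round the coordinates of $\hat\theta$ independently and without bias to neighbouring lattice points. Call the result $\theta'$, and write $E'$ for expectation over the rounding. With $J=J(\hat\theta)$, we have $\lambda^2E'\|\theta'\|_0=J$ and $\sum_l{\rm Var}'(\theta'_l)\le J$. Independence gives

$$E'e^{x^\top(\beta'-\hat\beta)}\le e^{K^2J(\hat\beta)}\le1+CJ,\qquad E'e^{U^\top(\alpha'-\hat\alpha)}\le e^{K^2J}.$$

Apply Jensen's inequality to the integral over the missing values and to the normalizer of (1). It gives $E'l_{\theta',\rho}\ge l_{\hat\theta,\rho}-CJ$ at every value of $O$. In particular, the expected Kullback–Leibler divergence from the law indexed by $(\hat\theta,\rho)$ to its rounded version is at most $CJ$. It follows that

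$$E'\mathsf H^2(\theta',\rho)\ge\tfrac12\mathsf H^2(\hat\theta,\rho)-CJ.$$

Average (S.5) over the rounding. By optimality, the left side of (S.4) is at least $A_1J-A_1'\varepsilon^2$. For large $A_1$, we conclude that

$$\mathsf H^2(\hat\theta,\rho)+J=O_p(n^{-1/2}).\tag{S.6}$$

By Assumption 4, the complete-data Hellinger distance is $O(\mathsf H)$. So is the distance between the covariate laws. By the triangle inequality, so is the complete-data distance from $(\hat\beta,\alpha^0,\rho)$ to the truth.

In the last comparison, the log-likelihood ratio is bounded, so squared Hellinger distance dominates Kullback–Leibler divergence up to a constant. That divergence equals $E\int_0^Yr(e^u-1-u)d\Lambda_0$, where $u=X^\top(\hat\beta-\beta^0)+\log(\rho/\rho^0)$ is bounded. Lemma 2(a) now gives

$$\|\hat\beta-\beta^0\|_2+\|\rho-\rho^0\|_N\lesssim\mathsf H.$$

For the covariate law, Hellinger distance increases along rays from $\alpha^0$, by convexity of the log normalizer. At the fraction $1/(1+\|\hat\alpha-\alpha^0\|_1)$ of the segment to $\hat\alpha$, the log density ratio is bounded. Assumption 3 then gives the corresponding bound for $\alpha$. With $a=\hat\theta-\theta^0$, we have shown that

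$$\|a\|_2\lesssim\mathsf H\,(1+\|a\|_1).$$

By (S.6), the set of $l$ with $\theta_l^0\ne0$ or $|\hat\theta_l|>\lambda$ has $O_p(\sqrt n/\nu)$ elements. Off this set, $a$ has $\ell_1$ norm $O_p(\nu^{-1/2})$. Hence $\|a\|_1\le O_p(\nu^{-1/2})(1+\|a\|_1)$, and so $\|a\|_1\to_p0$.

The bound on $\rho-\rho^0$ gives $\|\hat\Lambda-\Lambda_0\|_\infty\to_p0$. Consequently $d\hat Q_i/dQ_i^0\to_p1$ uniformly. Equation (S.3) and Lemma 1 then give $\|\hat g-\log\rho^0\|_\infty\to_p0$.

**Step 2: derivative bounds.** For $v=(a,h)$, put

$$|v|=\|a\|_2+\sqrt\lambda\|a\|_1+\|h\|_n,\qquad|v|_\infty=\|a\|_1+\|h\|_\infty.$$

With $\bar U=U-E(U\mid W)$, define an envelope by

$$\mathcal E_v^2=(x^\top a_\beta)^2+\|h\|_n^2+(a_\alpha^\top\bar U)^2+E\{(a_\alpha^\top\bar U)^2\mid W\}.$$

Then $\mathcal E_v\lesssim|v|_\infty$. Applying Lemma 1 entrywise to the Gram matrices gives $Q^0\mathcal E_v^2\lesssim|v|^2$.

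On the set $|\vartheta-\vartheta^0|_\infty\le1$, all exponential weights are within constant factors of their true values. Omit the linear term $\Delta g(Y)$ from the log integrand of (3). Its first three derivatives are then bounded by constant multiples of $\mathcal E_v$, $\mathcal E_v\mathcal E_{v'}$ and $|u|_\infty\mathcal E_v\mathcal E_{v'}$. Derivatives of the log integral are sums of joint cumulants of these quantities. Therefore, on this set,

$$|\mathcal L''[v,v']|\lesssim|v||v'|,\qquad|\mathcal L'''[u,v,v']|\lesssim|u|_\infty|v||v'|.\tag{S.7}$$

At $\vartheta^0$, we claim that

$$\begin{gathered}\mathcal L'[v_l]=P_n\sigma_l^{\rm obs}+O(\lambda^{4/3})=O(\lambda),\qquad-\mathcal L''[v_l,v_{l'}]=I_{ll'}+O(\lambda),\\|\mathcal L'[(0,h)]|+|\mathcal L''[v_l,(0,h)]|\lesssim\lambda\|h\|_n,\qquad-\mathcal L''[(0,h),(0,h)]\ge\tfrac{\pi_0}2\|h\|_n^2.\end{gathered}\tag{S.8}$$

By Lemma 1(b), replacing $\Lambda^\circ$ by $\Lambda_0$ changes integrals of $1$, $h_l$ and $h_lh_{l'}$ by $O(\lambda)$. After this replacement, $-\mathcal L''[v_l,v_{l'}]$ is an average of bounded independent terms with mean $I_{ll'}$. This proves the second claim.

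Let $F_l(t)$ be the left side of (S.2) with the outer expectation replaced by $P_n$. It is tame and is $O(\lambda)$. Direct differentiation gives

$$\mathcal L'[v_l]=P_n\sigma_l^{\rm obs}-\int F_l\,d(\Lambda^\circ-\Lambda_0)+O(\lambda^2),$$

$$-\mathcal L''[v_l,(0,h)]=\int h\{F_l+O(\lambda)\}\,d\Lambda^\circ,\qquad\mathcal L'[(0,h)]=\int h\{1-\rho^0S_0(\cdot\,;\beta^0,Q^0)+O(\lambda)\}\,dN_n.$$

Lemma 1 now proves the first and third claims.

For the last claim, define elements of $L^2(P)$ by $\mathsf k_t=\rho^0(t)1(Y\ge t){\rm Var}(r\mid O)^{1/2}$. Then

$$-\mathcal L''[(0,h),(0,h)]=\{1+O(\lambda)\}\|h\|_n^2-\Big\|\int h(t)\mathsf k_t\,dN_n(t)\Big\|^2_{L^2(P)}.$$

The population version of this identity and Lemma 2(a) show that $\int\mathsf k_t\otimes\mathsf k_t\,dN$ has operator norm at most $1-\pi_0$. Its empirical version differs from it by $O_p(n^{-1/2})$ in Hilbert–Schmidt norm. This completes the proof of (S.8).

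**Step 3: rates.** Write $\hat\vartheta=(\hat\theta,\hat g)$ and $\hat\vartheta-\vartheta^0=(a,h_a+h)$. Lemmas 1 and 2 give $\|h_a\|_n\lesssim|(a,0)|$. By Step 1, $|\hat\vartheta-\vartheta^0|_\infty\to_p0$. Taylor's formula, (S.7) and (S.8) therefore give

$$\mathcal L(\hat\vartheta)-\mathcal L(\vartheta^0)\le-c_0(\|a\|_2^2+\|h\|_n^2)+C\lambda(\|a\|_1+\|h\|_n),$$

with $c_0>0$ and $C$ independent of $A_1$. The left side is at least $A_1\lambda\sum_{\theta_l^0=0}\min(|a_l|,\lambda)-A_1'\varepsilon^2$.

Off the support of $\theta^0$, use $C\lambda|a_l|\le c_0a_l^2/2+C'\lambda\min(|a_l|,\lambda)$. On the support, use Cauchy–Schwarz. For $A_1\ge C'+1$, this yields

$$\|a\|_2^2+\|h\|_n^2+\lambda\sum_{\theta^0_l=0}\min(|a_l|,\lambda)\lesssim\varepsilon^2.$$

Hence $\|a\|_{(s)}\lesssim s\lambda$, $|\hat\vartheta-\vartheta^0|\lesssim\varepsilon$ and $\|\hat\Lambda-\Lambda_0\|_\infty\lesssim\varepsilon$. The envelope bound also gives

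$$Q^0(d\hat Q/dQ^0-1)^2\lesssim\varepsilon^2.\tag{S.9}$$

**Step 4: debiasing.** Combine (S.7) and (S.8), using $\varepsilon\sqrt\lambda\lesssim\lambda$. At every point of the segment from $\vartheta^0$ to $\hat\vartheta$, and for every direction $(a,h)$,

$$|\mathcal L''[v_l,(a,h)]+(Ia)_l|\lesssim\lambda\|a\|_{(s)}+\varepsilon\|h\|_n.\tag{S.10}$$

The $g$-block of $-\mathcal L''(\hat\vartheta)$ is uniformly positive definite. Taking $a=0$ in (S.10) therefore shows that $\|\hat h_l-h_l\|_n\lesssim\varepsilon$. By (S.7), $\hat h_a=\sum_la_l\hat h_l$ satisfies $\|\hat h_a\|_n\lesssim|(a,0)|$. Orthogonality gives $(\hat Ia)_l=-\mathcal L''[v_l,(a,\hat h_a)]$ at $\hat\vartheta$. Thus $\|\hat I-I\|_*\lesssim\lambda$.

The $g$-gradient vanishes at $\hat\vartheta$, so $P_n\hat\sigma_l^{\rm obs}=\mathcal L'(\hat\vartheta)[v_l]$. Integrating (S.10) along the segment gives

$$P_n\hat\sigma^{\rm obs}=P_n\sigma^{\rm obs}-I(\hat\theta-\theta^0)+O(\varepsilon^2+\lambda^{4/3}),\qquad\|P_n\hat\sigma^{\rm obs}\|_*\lesssim\lambda.\tag{S.11}$$

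Apply Lemma 3(b). By Lemmas 1(a) and 3(a), replacing the deterministic vector $u^\gamma$ by $u$ in $u^{\gamma\top}P_n\sigma^{\rm obs}$ costs $O(\lambda\sqrt{\gamma L}+L\lambda^2)$. Hence

$$\hat b=\beta^0+\Omega P_n\sigma^{\rm obs}+O(\lambda\delta),\tag{S.12}$$

which proves the theorem. ∎

We record one further consequence. Change $\hat h_l$ to $h_l$, then $\hat\vartheta$ to $\vartheta^0$, and then $\Lambda^\circ$ to $\Lambda_0$. By the envelope bounds, each change moves $\hat\sigma_l^{\rm obs}$ by $O(\varepsilon)$ in $L^2(P_n)$. Lemma 1 also gives $P_n\{(u^\gamma-u)^\top\sigma^{\rm obs}\}^2\lesssim\gamma L$. With Lemma 3 and (S.1), it follows that

$$P_n(\hat\psi_j-\psi_j)^2\lesssim\delta^2.\tag{S.13}$$

### 6.3 Proof of Theorem 2

Let $G_t^0=E\{1(Y\ge t)r\bar X\bar X^\top\}$. Call a family $Q$ *balanced* if

$$\sup_t\|G_t(\hat\beta;Q)-G_t^0\|_*+\|Q(\Delta x)-E\Delta X\|_*\lesssim\lambda.$$

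**Lemma 4.** The family $\hat Q$ is balanced. If $Q$ is balanced and $\|\beta-\beta^0\|_{(s)}\lesssim s\lambda$, then

$$\sup_t\|G_t(\beta;Q)-G_t^0\|_*+\|\ddot\ell(\beta;Q)-\Sigma\|_*+\|Q\hat\sigma\|_*+\|\dot\ell(\beta;Q)\|_*\lesssim\lambda,$$

$$-\dot\ell(\beta;Q)=Q\hat\sigma-\Sigma(\beta-\hat\beta)+O(\varepsilon^2).\tag{S.14}$$

*Proof.* Call $a$ *admissible* if $\|a\|_{(s)}\lesssim\sqrt s$. The basis vectors and $(\beta-\beta^0)/\varepsilon$ are admissible. A vector has $*$-norm $O(\lambda)$ exactly when its inner products with admissible vectors are $O(\varepsilon)$.

By Lemma 1, the entries of $G_t(\beta^0;Q^0)-G_t^0$ and $Q^0(\Delta x)-E\Delta X$ are $O(\lambda)$. Also $Q^0(\bar x^\top a)^2\lesssim1$ for admissible $a$. By (S.9) and Cauchy–Schwarz, changing $(\beta^0,Q^0)$ to $(\hat\beta,\hat Q)$ changes $e_l^\top G_ta$ and the mean of $\Delta x^\top a$ by $O(\varepsilon)$. Thus $\hat Q$ is balanced.

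For any balanced $Q$, the case $t=0$ gives $Q(\bar x^\top a)^2\lesssim1+\|a\|_1\varepsilon\lesssim1$. The same Cauchy–Schwarz argument then permits changing $\hat\beta$ to $\beta$. The four scalars $S_0$, $e_l^\top S_1$, $a^\top S_1$ and $e_l^\top S_2a$ are therefore within $O(\varepsilon)$ of their bounded population values, and $S_0$ is bounded below. Substitute these bounds in

$$\ddot\ell=\int(S_2/S_0-S_1S_1^\top/S_0^2)\,dN_n,$$

and apply Lemma 1(b) entrywise to the population integrand. This bounds $\ddot\ell-\Sigma$.

By (S.3), $\hat Q\hat\sigma$ is the $\beta$-part of $P_n\hat\sigma^{\rm obs}$, so its $*$-norm is $O(\lambda)$ by (S.11). Evaluate $S_0,S_1$ at $(\hat\beta,Q)$. Then

$$(Q-\hat Q)\hat\sigma=(Q-\hat Q)(\Delta x)-\int(S_1-\hat\eta S_0)\,d\hat\Lambda,$$

$$-\dot\ell(\hat\beta;Q)-Q\hat\sigma=\int(S_1-\hat\eta S_0)(\hat\rho-1/S_0)\,dN_n.$$

Both $a^\top(S_1-\hat\eta S_0)$ and $\hat\rho-1/S_0$ are $O(\varepsilon)$. The first identity bounds $Q\hat\sigma$, and the second gives (S.14) at $\hat\beta$. Integrating the Hessian bound gives (S.14) at $\beta$. The bound on $\dot\ell$ follows. ∎

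In particular, Lemma 3 applies to $\bar\Theta$. We also have $\hat\eta-\eta_0=O(\varepsilon)$. Integration by parts in $\int(x-\eta_0)d(\hat\Lambda-\Lambda_0)$ then shows that $Q^0(\hat\sigma_l-\sigma_l)^2\lesssim\varepsilon^2$. Together with Lemma 3, (S.9) and (S.13), this gives

$$|\hat\phi_j|\lesssim L,\qquad Q^0(\hat\phi_j-\phi_j)^2+P_n(\hat D_j-D_j)^2\lesssim\delta^2.\tag{S.15}$$

The next lemma constructs a feasible point. The construction uses the unknown true law, which is permissible because the algorithm never has to compute it.

**Lemma 5.** There is a family $Q^*$ such that

$$\|dQ^*/dQ^0-1\|_\infty\lesssim\sqrt\kappa,\qquad Q^0(dQ^*/dQ^0-1)^2=O_p(k/n),$$

$$(Q^*-Q^0)\phi=P_n(\omega D)+O(\lambda\sqrt\kappa).$$

Moreover, Lemma 1(a) holds with $Q^*$ in place of $P_n$.

*Proof.* Split the sample into halves $\mathcal H_1,\mathcal H_2$, and put $V_\kappa=V+\kappa\,{\rm Id}$. For $b=1,2$, define a function of $(O,X)$ by

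$$q_b=|\mathcal H_b|^{-1}\phi^{c\top}V_\kappa^{-1}\sum_{i\notin\mathcal H_b}\omega_iD_i.$$

We have $\|\phi^c\|_2+\|D\|_2\lesssim L\sqrt k$ and $L^2k/(\kappa n)=\kappa/\nu$. Fix the argument of $q_b$. Then $q_b$ is a sum of independent centred terms, each of size $O(\kappa/\nu)$. By Lemma 2(c), its variance is at most a constant times $\phi^{c\top}V_\kappa^{-1}\phi^c/n\lesssim\kappa/\nu$.

Bernstein's inequality gives $P(|q_b|>C\sqrt\kappa)\le2e^{-10\nu}$ for large $C$, while $|q_b|\lesssim n$ always. Let $\bar q_b$ be $q_b$ clipped to $[-C\sqrt\kappa,C\sqrt\kappa]$. Fubini's theorem and Markov's inequality give $P|q_b-\bar q_b|\lesssim n^{-2}$, where $P$ integrates over the argument.

For $i\in\mathcal H_b$, set

$$dQ_i^*/dQ_i^0=1+\bar q_b-\int\bar q_b\,dQ_i^0.$$

This is a probability density for large $n$, and it satisfies the first bound. The second bound follows from

$$E\,Pq_b^2\lesssim{\rm tr}(VV_\kappa^{-1}VV_\kappa^{-1})/n\le k/n.$$

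For a fixed function $f$,

$$(Q^*-Q^0)f=n^{-1}\sum_b\sum_{i\in\mathcal H_b}{\rm Cov}_{Q_i^0}(f,\bar q_b).$$

Given the other half of the sample, the terms in each inner sum are independent and identically distributed. Their size is $O(\sqrt\kappa\|f\|_\infty)$, and their second moments are $O(\kappa\|f\|_2^2)$. Put $c_f=E(f\phi^c)$. Conditional Bernstein inequalities give

$$(Q^*-Q^0)f=c_f^\top V_\kappa^{-1}P_n(\omega D)+O\{\sqrt\kappa(\lambda\|f\|_2+\lambda^2\|f\|_\infty)\}.\tag{S.16}$$

By Cauchy–Schwarz, $c_f^\top V_\kappa^{-1}c_f\le\|f\|_2^2$. The variable $\omega c_f^\top V_\kappa^{-1}D$ therefore has variance $O(\|f\|_2^2)$ and size $O(\|f\|_2\sqrt\kappa/\lambda)$. Its sample mean is $O(\lambda\|f\|_2)$. Since $Q^0f=P_nE(f\mid O)$, this proves the first bound of Lemma 1(a) for $Q^*$. The same enclosing indicators give uniformity in $t$.

Finally, take $f=\phi_j$, so that $c_f=Ve_j$, $\|f\|_2\lesssim1$ and $\|f\|_\infty\lesssim L$. The leading term of (S.16) is

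$$P_n(\omega D_j)-P_n(\kappa\omega e_j^\top V_\kappa^{-1}D).$$

The summands of the second average have variance $O(\kappa)$ and size $O(\kappa/\lambda)$. That average is therefore $O(\lambda\sqrt\kappa)$. ∎

We now verify that $Q^*$ is feasible. Its density relative to $\hat Q$ tends uniformly to one. It is balanced by Lemma 5 and the argument used for $\hat Q$. Hence it satisfies (5) for large $A_2$.

Evaluate $S_0,S_1$ at $(\beta^0,Q^*)$. The coordinates of $S_1-\eta_0S_0$ are tame and $O(\lambda)$, and $1/S_0=\rho^0+O(\lambda)$. By Lemma 1(b),

$$-\dot\ell(\beta^0;Q^*)-Q^*\sigma=-\int(S_1-\eta_0S_0)\Big(\frac{dN_n}{S_0}-\rho^0dN\Big)=O(\lambda^{4/3}).$$

With (S.14), this gives

$$Q^*\hat\sigma=Q^*\sigma-\Sigma(\hat\beta-\beta^0)+O(\varepsilon^2+\lambda^{4/3}).$$

Apply Lemma 3(b), and use Lemma 5 to replace $u^\gamma$ by $u$. We obtain

$$\Gamma^\top\hat\beta+Q^*\hat\phi=\Gamma^\top\beta^0+Q^*\phi+O(\lambda\delta)=\Gamma^\top\beta^0+P_n\psi+P_n\{(\omega-1)D\}+O(\lambda\delta).$$

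Hoeffding's inequality, conditional on the data, together with (S.15) gives

$$P_n\{(\omega-1)(\hat D-D)\}=O(\lambda\delta).\tag{S.17}$$

By (S.12), it follows that $Q^*$ satisfies

$$\Gamma^\top\hat\beta+Q\hat\phi=\Gamma^\top\hat b+P_n\{(\omega-1)\hat D\}+O(\lambda\delta).\tag{S.18}$$

Because $\Gamma^\top(\hat b-\hat\beta)=P_n\hat D+\hat Q\hat\phi$, this is constraint (4). None of the constants for $Q^*$ depends on $A_2$, so $Q^*$ is feasible when $A_2$ is large.

The feasible densities form a closed, bounded, convex subset of an $L^2$ space, so the minimum is attained. Kullback–Leibler divergence is at most chi-square divergence. By (S.9) and Lemma 5, the objective at $Q^*$ is $O_p(\varepsilon^2+k/n)$. ∎

### 6.4 Proof of Theorem 3

**Step 1: the completed-data lasso.** Fix $m$, write $Q=Q^{(m)}$, and let $\tilde Q$ be the completed dataset. Constraint (5) makes $Q$ balanced. Conditionally on the data and weights, the completions are independent, and $G_t$ takes at most $n+1$ distinct values as $t$ varies. Hoeffding's inequality therefore shows that $\tilde Q$ is balanced.

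By Lemma 4, $\|\dot\ell(\beta^0;\tilde Q)\|_*\le C_0\lambda$, with $C_0$ independent of $A_3$. Take $A_3\ge C_0+2$. On the sphere $\|a\|_{(s)}=C_1s\lambda$, the penalized objective at $\beta^0+a$ exceeds its value at $\beta^0$ by at least

$$c_0\|a\|_2^2-C_2\lambda\|a\|_1\|a\|_{(s)}-C_0\lambda\|a\|_{(s)}+A_3\lambda(\|a\|_1-2\sqrt s\|a\|_2),$$

where only $C_2$ depends on $C_1$. Since $C_2\|a\|_1\le1$ eventually, this expression is at least

$$c_0\|a\|_2^2+\lambda\|a\|_1-3A_3\varepsilon\|a\|_2\ge\lambda\|a\|_{(s)}-C\varepsilon^2=(C_1-C)\varepsilon^2.$$

For large $C_1$, convexity gives $\|\tilde\beta-\beta^0\|_{(s)}\lesssim s\lambda$. Lemma 4 then gives $S_0(\cdot\,;\tilde\beta,\tilde Q)=1/\rho^0+O(\varepsilon)$, which proves the rate for $\tilde\Lambda$. Lemma 3(a) shows that the entries of $\hat\Theta-\Theta$ are $O(\delta)$. Since $\|c\|_1$ is bounded, part (i) follows.

**Step 2: linear expansion.** Apply Lemma 3(b) to (S.14), with $a=\tilde\beta-\hat\beta$ and $\xi=\tilde Q\hat\sigma$. Then replace $u^\gamma$ by the corresponding row of $\bar\Theta$, at a cost of $O(\lambda\delta)$. This gives

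$$\Gamma^\top\hat\beta_{\rm db}=\Gamma^\top\hat\beta+\tilde Q\hat\phi+O(\lambda\delta).$$

Constraint (4) says that $Q$ satisfies (S.18). Using (S.17), we obtain

$$\sqrt n\,c^\top(\hat\beta_{\rm db}-\hat b)=\sqrt n\,P_n\{(\omega-1)y^\top D\}+\sqrt n(\tilde Q-Q)y^\top\hat\phi+o_p(1).\tag{S.19}$$

**Step 3: the joint limit.** Given the data and all the weights, the second terms in (S.19) are independent across $m$. Each is a sum of independent centred variables of size $O(L/\sqrt n)=o(1)$. Its conditional variance is $n^{-1}\sum_i{\rm Var}_{Q_i}(y^\top\hat\phi_i)$.

For a bounded function $f$, the standard deviations of $f$ under two laws differ by at most $2\|f\|_\infty$ times their Hellinger distance. By Theorem 2 and (S.9), replacing $Q$ by $Q^0$ changes the square root of the conditional variance by $O_p\{L(\varepsilon+\sqrt{k/n})\}=o_p(1)$. By (S.15), we may also replace $\hat\phi$ by $\phi$. Chebyshev's inequality and $L^2/n\to0$ show that the resulting average is $y^\top Vy+o_p(1)$.

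Given the data, the first terms in (S.19) are independent across $m$. They are sums of uniformly negligible independent terms, with variance $P_n(y^\top D)^2={\rm Var}(y^\top D)+o_p(1)$. Finally, (S.12) gives

$$\sqrt n\,c^\top(\hat b-\beta^0)=\sqrt n\,P_ny^\top\psi+o_p(1),$$

and the leading term has variance $v_{\rm ML}$.

Pass to a further subsequence on which all these bounded variances converge. Apply Lindeberg's theorem to the conditional characteristic functions, first over the completions, then over the weights, and then over the data. The three groups of terms have independent normal limits. By Lemma 2(c), the two variances in (S.19) sum to $v_{\rm mis}$. This proves the joint limit in (ii). The assertion about $\hat V_B$ follows from the independence of a normal sample's mean and variance.

**Step 4: pooling.** The limiting variance of the pooled estimator is $v_{\rm ML}+v_{\rm mis}/M=v_{\rm com}+(1+1/M)v_{\rm mis}$, which is bounded away from zero. A subsequence argument gives the normal limit in (iii).

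Let $f$ be the fraction of this variance contributed by $(1+1/M)v_{\rm mis}$. Let $\mathsf F$ be the $\chi_1^2$ distribution function, and let $\mathsf U\sim\chi^2_{M-1}/(M-1)$. Since $\mathsf F$ is concave on $[0,\infty)$, the limiting coverage is

$$E\,\mathsf F\{(1-f)z^2+ft^2\mathsf U\}\ge(1-f)\mathsf F(z^2)+fE\,\mathsf F(t^2\mathsf U)=1-\alpha_0.$$

If $t$ is replaced by $z$ and $f>0$, the strict form of Jensen's inequality shows that the limiting coverage is below $1-\alpha_0$. ∎

### 6.5 Proof of Theorem 4

**Step 1: the model.** Let $Z,W_1,\dots,W_{p-1}$ be independent uniform signs, and take $U=Z$ and $\alpha^0=0$. Under $P_{j,h}$, the hazard is $\exp(Z+hW_j/\sqrt n)$, and $T^c=\tau=3$.

By continuity, there is $t_0\in(e^{-1},e)$ with $t_0E_0(e^Z\mid Y=t_0,\Delta=1)=1$. If $\Delta=1$ and $|Y-t_0|\le\eta$, delete $Z$ with probability $1/2$. Otherwise observe it.

Assumptions 1–4 hold for large $n$. Each $W_l$ with $l\ne j$ is symmetric and independent of everything else. Hence $\Sigma$ and $I$ are block diagonal with blocks of size at most three, and $L$ is bounded.

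Under $P_0$, define

$$\mathsf m(Z)=\Delta-Ye^Z,\qquad\bar{\mathsf m}=E_0(\mathsf m\mid O),\qquad i_c=E_0\mathsf m^2=P_0(\Delta=1),\qquad i_o=E_0\bar{\mathsf m}^2.$$

Put $\mathsf g=i_c-i_o=E_0{\rm Var}_0(\mathsf m\mid O)$. On incomplete records, $|\bar{\mathsf m}|\lesssim\eta$, while the conditional variance of $\mathsf m$ is bounded away from zero. With $b=1/(2+2z)$, we can therefore fix $\eta$ so small that

$$E_0\max_{\tilde z}|\{\mathsf m(\tilde z)-\bar{\mathsf m}\}\bar{\mathsf m}|\le b\,\mathsf g/4,\tag{S.20}$$

where the maximum is over the completions of the record.

**Step 2: the analyst's estimator under an arbitrary consistent rule.** Work under $P_0$, and fix one imputation $\tilde Z$. Put $a_i=e^{\tilde X_i^\top\tilde\beta}\tilde\Lambda(Y_i)$. By consistency, the $a_i$ are bounded, and $\Delta_i-a_i=\mathsf m_i(\tilde Z_i)+o_p(1)$ uniformly in $i$.

Let $\tilde\eta=S_1/S_0$ and $H=\ddot\ell$, both computed from the completed data at $\tilde\beta$. Then

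$$-\dot\ell_j=P_n\{W_j(\Delta-a)\},\qquad H_{jl}=P_n(aW_j\tilde X_l)-\int\tilde\eta_j\tilde\eta_l\,dN_n,\qquad P_na=N_n(\tau).$$

An $n\times k$ matrix of independent signs has operator norm $O(\sqrt n+\sqrt k)$ (Vershynin, 2018, Theorem 4.4.5). Hence, simultaneously for all $x\in\mathbb R^n$,

$$k^{-1}\sum_{j\le k}\{\sqrt nP_n(W_jx)\}^2\lesssim\|x\|_\infty^2.\tag{S.21}$$

Apply this to $a\tilde Z$ and to the bounded weights defining $\tilde\eta(t)$. Except for a fraction $O(1/\nu)$ of the indices $j\le k$, we have

$$|P_n(aW_j\tilde Z)|\le\lambda,\qquad\int\tilde\eta_j^2\,dN_n\le\lambda^2.$$

To control the other entries of $H$, join $j\ne l$ by an edge when $|P_n(aW_jW_l)|>A\lambda$. We claim that, for a large constant $A$, this graph contains no forest with $n$ edges.

For a fixed forest with a sign on each edge, let $F_i$ be the signed sum of $W_{ij}W_{il}$ over its $n$ edges. Products along the edges of a forest are independent signs, so $E\exp\{F_i^2/(4n)\}\le\sqrt2$. There are at most $e^{2n\nu}$ signed forests. Markov's inequality and a union bound give $P_nF^2\le16n\nu$ for all of them. A forest in our graph, suitably signed, would satisfy

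$$nA\lambda\le P_n(aF)\le4\|a\|_\infty n\lambda.$$

This is impossible for large $A$. The graph therefore has fewer than $2n=o(k)$ non-isolated vertices.

Thus, for all but $o(k)$ indices $j\le k$, we have $H_{jj}=i_c+o_p(1)$ and $\max_{l\ne j}|H_{jl}|\lesssim\lambda=o(\gamma)$. For such $j$, the vector $(1-\gamma)e_j/H_{jj}$ satisfies the optimality conditions for (2), strictly in the coordinates other than $j$. It is therefore the unique minimizer.

Now let $j$ be uniform on $\{1,\dots,k\}$, independently of the data. Consistency gives $\sqrt n\tilde\beta_j\to_p0$, because $k\ge\sqrt n$. Using (S.21) again, we obtain

$$\sqrt n\,\hat\beta_{{\rm db},j}=i_c^{-1}\sqrt nP_n\{W_j\mathsf m(\tilde Z)\}+o_p(1),\qquad\hat\Theta_{jj}=i_c^{-1}+o_p(1).\tag{S.22}$$

**Step 3: change of measure.** Let $\mathcal D$ denote the observed data other than $W$. The likelihood ratio of $P_{j,h}$ to $P_0$ is $\mathsf L_j=\prod_i\mathsf f_i(hW_{ij}/\sqrt n)$, where

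$$\mathsf f_i(x)=E_0[\exp\{\Delta_ix-Y_ie^{Z_i}(e^x-1)\}\mid\mathcal D]=1+x\bar{\mathsf m}_i+O(x^2).$$

It follows that $E_0\mathsf L_j^2\le e^{Ch^2}$. By Cauchy–Schwarz, (S.22) also holds when $j$ is uniform and the data are drawn from $P_{j,h}$.

For a fixed completion $\tilde z$ of the whole sample, define the event

$$\mathcal B_j(\tilde z)=\big\{|\sqrt nP_n\{W_j\mathsf m(\tilde z)\}-hi_o|>bh\mathsf g\big\}.$$

Under $P_{j,h}$ and given $\mathcal D$, the $W_{ij}$ are independent with means $h\bar{\mathsf m}_i/\sqrt n+O(h^2/n)$. By (S.20), there is a $\mathcal D$-measurable event, with $P_0$-probability tending to one, on which

$$|P_n\{\mathsf m(\tilde z)\bar{\mathsf m}\}-i_o|\le b\mathsf g/2\quad\text{for all }\tilde z.$$

On that event, Chebyshev's inequality gives $P_{j,h}(\mathcal B_j(\tilde z)\mid\mathcal D)\le C/h^2$ for all $\tilde z$ and large $n$.

The actual imputation may depend on all of $W$. To allow for this, note that for any $K_0>0$,

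$$\frac1k\sum_{j\le k}P_{j,h}\{\mathcal B_j(\tilde Z)\}\le\frac{e^{Ch^2}}{K_0}+E_0\max_{\tilde z}\frac1k\sum_{j\le k}(\mathsf L_j\wedge K_0)1_{\mathcal B_j(\tilde z)}.$$

Under $P_0$ and given $\mathcal D$, the summands are independent across $j$, and there are at most $2^n$ completions. By Hoeffding's maximal inequality, replacing the averages by their conditional means costs at most $CK_0\sqrt{n/k}\to0$. On the event above, these means are at most $E_0(\mathsf L_1\mid\mathcal D)\,C/h^2$. Letting $n\to\infty$ and then $K_0\to\infty$ shows that the limit superior of the left side is at most $C/h^2$.

**Step 4: coverage.** Put $x=h\mathsf g/i_c$. With probability at least $1-CM/h^2-o(1)$, all $M$ values $\sqrt n\hat\beta^{(m)}_{{\rm db},j}$ lie within $bx+o(1)$ of $h-x$. On this event, using $(M+1)/(M-1)\le3$,

$$\sqrt n|\bar\beta_{M,j}-\beta_j^0|\ge(1-b)x-o(1),\qquad n\hat V_{{\rm total},jj}\le i_c^{-1}+3b^2x^2+o(1).$$

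Since $1-b>\sqrt3\,zb$, the interval misses $\beta_j^0$ once $h$ is large. The limit superior of the average coverage is therefore at most $CM/h^2$, which tends to zero as $h\to\infty$. ∎
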